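# The Trade-off between Projection Vectors and CG Iterations for a Layered Model Problem with Extreme Contrasts

Claude

*Autonomous unpublished manuscript*

Pressure computations in layered rock lead to preconditioned matrices with one very small eigenvalue for each enclosed sandstone layer. Vuik, Segal, and Meijerink deflate these eigenvalues with one projection vector per layer. We determine how much this gains, and what fewer or better vectors can achieve. Their two-dimensional model problem has $n$ enclosed sandstone layers, equal straight layers of $N\times t$ cells ($2\le t\le N$), and $m$ unknowns. We take a contrast $\epsilon\le m^{-3}$ and count the iterations that halve the energy norm of the error, for the worst right-hand side and in exact arithmetic. With the IC preconditioner and fixed $t$, the best choice of $p\le n$ vectors needs of the order of $m/(p+1)$ iterations, independently of the contrast. With diagonal scaling, any $t$, and $p<n$, the order is $n\big(N+\sqrt{Nt\min\{\ln(1/\epsilon),Nt\}}\big)/(p+1)$. The lower bound for the square root term is proved for $\ln(1/\epsilon)\ge(\ln m)^2$ and for most cell aspect ratios in a fixed range.

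*Key Words:* porous media; preconditioned conjugate gradients; deflation; lower bounds; incomplete Choleski factorization; polynomial approximation.

## 1. INTRODUCTION

The permeabilities of sandstone and shale differ by many orders of magnitude, which makes the pressure equation in a layered basin hard to solve. Vuik, Segal, and Meijerink [16] observed that the error of the ICCG method stagnates for a long time, and traced this to $n$ very small eigenvalues, one for each enclosed sandstone layer. Their deflated method removes these eigenvalues by means of $n$ projection vectors.

It is natural to ask whether all these vectors are needed. The effective condition number suggests that they are, since any smaller set leaves an eigenvalue of size $O(\epsilon)$. However, a condition number only bounds the number of iterations from above. In this paper we estimate that number itself, from both sides.

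In Section 2 we describe the model problem of [16] and define $k_p$, the worst-case number of exact iterations that halve the error when the best $p$ projection vectors are used. The preconditioners and the spectrum are analyzed in Sections 3 and 4. Put

$$L=\ln(1/\epsilon),\qquad \tau=N+\sqrt{Nt\min\{L,Nt\}},$$

and suppose that $2\le t\le N$ and $\epsilon\le m^{-3}$. In Section 5 it is shown, for both diagonal scaling and IC, that

$$k_p\le C\,\frac{n\tau}{p+1}\quad(0\le p<n),\qquad k_n\le CN .$$

In Section 6 we prove matching lower bounds for arbitrary projection vectors. For IC their constants depend on $t$, and the result is that $(p+1)k_p$ is of order $m$ for all $p\le n$. For diagonal scaling the constants are absolute, but the square root term requires $L\ge(\ln m)^2$ and excludes a small set of aspect ratios.

Hence, for layers of a fixed number of cells in thickness, the method of [16] gains a factor of order $n$ over ICCG, and no other $n$ vectors gain more in order. Half as many vectors lose only a constant factor, whereas $o(n)$ vectors always lose an unbounded one.

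The ICCG method is due to Meijerink and van der Vorst [12], and deflated CG to Nicolaides [13]. The count of the small eigenvalues was extended to IC in [17]. Estimates of the effective condition number after deflation are given in [6, 9].

Iteration bounds for spectra with outliers or clusters are given in [1], and for discontinuous coefficients in [7, 15]. For our problem this approach yields $O(nNL/(p+1))$ iterations, which exceeds the bound above by a factor of order at least $\sqrt L$. The only lower bound known to us for this problem comes from the finite speed at which information crosses the grid (compare [14]). It is of order $N+nt$ and applies to diagonal scaling without deflation.

That the eigenvalue density accelerates CG was shown by Beckermann and Kuijlaars [2]. Square root laws of the kind seen in $\tau$ are known for polynomials on equally spaced points [3, 4, 10], and Lemmas 5.1 and 6.3 are in that tradition. We also use the sampling argument of Ehlich and Zeller [5], and the fact that a zero of high order keeps the maximum of a polynomial away [11].

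## 2. STATEMENT OF THE PROBLEM

We consider $-\mathrm{div}(\sigma\nabla z)=0$, with or without sources, on a rectangle of $2n+1$ layers. Each layer has $N\times t$ cells. The nodes are $(x,y)$ with $0\le x\le N$ and $0\le y\le(2n+1)t$. The pressure is prescribed at the surface $y=0$, and the other sides are impermeable, so there are $m=(N+1)(2n+1)t$ unknowns.

Sand layer $i$, $0\le i\le n$, occupies $2it\le y\le(2i+1)t$ and has $\sigma=1$. Its nodes, including those on the interfaces, are called sand nodes. The remaining cells have $\sigma=\epsilon$, and the remaining nodes are called shale nodes. Bilinear elements with corner quadrature give, up to a constant factor,

$$z^{\mathrm T}Az=\sum_{\text{cells}}\frac\sigma2\Big(a\sum_{\text{horizontal edges}}(\Delta z)^2+(2-a)\sum_{\text{vertical edges}}(\Delta z)^2\Big),$$

with $z=0$ at the surface. The number $a$ describes the aspect ratio of the cells, and $a=1$ is the square mesh analyzed in [16]. Throughout we assume

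$$n\ge1,\qquad 2\le t\le N,\qquad \tfrac12\le a\le\tfrac32,\qquad 0<\epsilon\le m^{-3}.\tag{1}$$

The preconditioner $M$ is either the diagonal $D$ of $A$, or the IC factorization without fill, with the nodes numbered from left to right and from top to bottom. The eigenvalues of $M^{-1}A$ are $\lambda_1\le\dots\le\lambda_m$.

Let the $p$ independent columns of $W$ be the projection vectors, and let $P=I-W(W^{\mathrm T}AW)^{-1}W^{\mathrm T}A$. The deflated method applies CG, preconditioned by $M$, to the matrix $AP$. The nonzero eigenvalues $\nu_1\le\dots\le\nu_{m-p}$ of $M^{-1}AP$ form a set $\Sigma$.

Let $k(W)$ be the least number of iterations that, for every right-hand side, halve the $A$-norm of the error left by the initial projection. The polynomial min–max bound for CG is attained at each step by some initial error [8]. Therefore

$$k(W)=\min\{\deg f:\ f(0)=1,\ |f|\le\tfrac12\text{ on }\Sigma\}.\tag{2}$$

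We define $k_p=\min_Wk(W)$, so that $k_0$ belongs to the undeflated method.

The numbers $1/\nu_j$ are the eigenvalues of the compression of $M^{1/2}A^{-1}M^{1/2}$ to the orthogonal complement of the range of $M^{1/2}W$ [9, Lemma 3.2]. Interlacing gives $\lambda_j\le\nu_j\le\lambda_{j+p}$, and so

$$\text{every interval that contains }p+1\text{ of the }\lambda_j\text{ contains a point of }\Sigma.\tag{3}$$

The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. Since $1\le k(W)\le m$ and $n\tau\le m$, our theorems are trivial for bounded $m$. We therefore take $m$ sufficiently large.

We use three classical inequalities for degree at most $d$, in the maximum norm. A trigonometric polynomial satisfies $\|h'\|\le d\|h\|$ (Bernstein). An algebraic polynomial on an interval of length $\ell$ satisfies $\|f'\|\le2d^2\|f\|/\ell$ (Markov). Outside that interval it grows no faster than the Chebyshev polynomial of degree $d$ with the same norm.

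## 3. PROPERTIES OF THE PRECONDITIONERS

The matrix $A$ repeats itself from layer to layer and from column to column. We need to know that $M$ nearly does so too. The unknowns are divided into groups, namely the sand layers and the interiors of the shale layers.

**LEMMA 3.1.** *Both preconditioners have the following properties.*

(i) *$cD\le M\le CD$ and $A\le2M$. Only corners of a common cell are coupled, and the entries in the row of a shale node are $O(\epsilon)$.*

(ii) *The diagonal blocks of $M$ are $M_T+O(\epsilon)$ for the top layer, $M_S+O(\epsilon)$ for the other sand layers, and $\epsilon(M_F+O(\epsilon))$ for the shale layers, where $M_T,M_S,M_F$ do not depend on $\epsilon$ or on the layer.*

(iii) *Within $3t<y<2nt$, a vertical shift by a multiple of $2t$ changes the entries of $M$ by $O(\epsilon^2)$.*

(iv) *Within $N/5\le x\le4N/5$, the entries of $M_S$ differ by $O(1/N)$ from those of a matrix $M_\infty$ on the infinite strip. This matrix has the same stencil, is invariant under horizontal shifts, and satisfies $cI\le M_\infty\le CI$.*

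*Proof.* For $M=D$ these statements are clear. For IC, let $d_v$ be the diagonal entry of $A$ at node $v$. Let $-e_v$ and $-s_v$ be the couplings to its east and south neighbors $E(v)$ and $S(v)$, taken as zero if the neighbor is absent. If $u$ and $w$ are the west and north neighbors of $v$, the pivots satisfy

$$\pi_v=d_v-e_u^2/\pi_u-s_w^2/\pi_w,\tag{4}$$

where a term is omitted if the neighbor is not an unknown. Moreover,

$$z^{\mathrm T}Mz=z^{\mathrm T}Az+2\sum_v\rho_vz_{E(v)}z_{S(v)},\qquad\rho_v=e_vs_v/\pi_v .$$

By induction,

$$\pi_v\ge e_v+s_v+e_u(1-e_u/\pi_u)+s_w(1-s_w/\pi_w)\ge e_v+s_v.\tag{5}$$

We claim that $cd_v\le\pi_v\le d_v$ and $\max(e_v,s_v)\le\gamma\pi_v$ for an absolute $\gamma<1$. If $v$ is neither on the right wall nor on the bottom row of a sand layer, this holds because both $e_v$ and $s_v$ are comparable to $d_v$. On a bottom row with $x<N$, the node $w$ is of the kind just treated, so the fourth term in (5) is at least $cd_v$. On the right wall the third term is then at least $cd_v$. This proves the claim. In particular, $\rho_v$ is comparable to the permeability of the cell with upper left corner $v$.

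Put $Q=\sum\rho_v(z_{E(v)}^2+z_{S(v)}^2)$. Since $\rho_v\le e_vs_v/(e_v+s_v)$,

$$\rho_v(z_{E(v)}-z_{S(v)})^2\le e_v(z_v-z_{E(v)})^2+s_v(z_v-z_{S(v)})^2.$$

Summation gives $Q\le z^{\mathrm T}Mz$, and hence $z^{\mathrm T}Az\le z^{\mathrm T}Mz+Q\le2z^{\mathrm T}Mz$. Every cell has a corner that lies on the surface or occurs in $Q$ with weight at least $c\sigma$. Thus $z^{\mathrm T}Dz\le C(Q+z^{\mathrm T}Az)\le Cz^{\mathrm T}Mz$. The rest of (i) follows from the size of $\rho_v$.

Next consider (4) within one group, with all quantities divided by $\epsilon$ in the shale. The term coming from the preceding group is absorbed in $d_v$. Compare two such recursions, distinguished by primes, whose data $d,e,s$ differ by at most $\eta_u$ at node $u$. We have

$$\frac{e^2}{\pi}-\frac{e'^2}{\pi'}=\frac e\pi\frac{e'}{\pi'}(\pi'-\pi)+\Big(\frac e\pi+\frac{e'}{\pi'}\Big)(e-e'),$$

and likewise for $s$. So a difference of pivots is passed to the two successors with weights whose sum is at most $\gamma$. Consequently

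$$|\pi_v-\pi_v'|\le C\sum_u\gamma^{\operatorname{dist}(u,v)}\eta_u\le C\max_u\eta_u.\tag{6}$$

The term from the preceding group is $O(\epsilon)$ after scaling. Hence the data are within $O(\epsilon)$ of values that depend only on the type of the group, and (6) gives (ii). The scaled shale pivots thus agree up to $O(\epsilon)$ from layer to layer. The data of sand layers $1,\dots,n-1$ therefore agree up to $O(\epsilon^2)$, and (6) gives (iii).

Finally, compare the limiting sand recursion with a horizontal shift of itself, away from the right wall. The data differ only in the first column considered, so by (6) the difference decays exponentially in $x$. We define $M_\infty$ by repeating the values $\rho_v$ of the middle column. Its bounds follow as in (i). ∎

## 4. ANALYSIS OF THE SPECTRUM

For $\epsilon\to0$ the layers decouple, and each mode of an enclosed layer occurs $n$ times. The leakage through the shale splits the constant mode into the $n$ small eigenvalues of [16]. We shall see that it splits the slowly oscillating modes in the same way. It is this repeated splitting that makes the problem hard for CG.

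Let $A_T$, $A_S$, and $A_F$ be the matrices of one layer with $\sigma=1$ and a Dirichlet condition at the top, nowhere, and at the top and bottom, respectively. Let $\Sigma_0$ be the set of nonzero eigenvalues of the pencils $(A_T,M_T)$, $(A_S,M_S)$, and $(A_F,M_F)$. By Lemma 3.1, $\Sigma_0\subset(0,2]$ and the three matrices $M_T,M_S,M_F$ are spectrally equivalent to the identity. Separation of variables for the three Laplacians, together with $t\le N$, gives

$$\#\{\mu\in\Sigma_0:\mu\le s^2\}\le C(Ns+Nts^2)\qquad(s>0),\tag{7}$$

also when multiplicities are counted. In particular $\min\Sigma_0\ge cN^{-2}$.

As in [16], form the block diagonal matrix $A_0=\operatorname{diag}(A_T,\epsilon A_F,A_S,\dots,\epsilon A_F,A_S)$, and form $M_0$ similarly. The form of $A_0$ arises from that of $A$ by replacing the sand values by zero in the shale cells. Hence $|\,\|z\|_A-\|z\|_{A_0}|\le C\sqrt\epsilon\|z\|_D$. Lemma 3.1 gives $|z^{\mathrm T}(M-M_0)z|\le C\sqrt\epsilon\|z\|_D^2$. By the min–max principle the eigenvalues $\lambda_j^0$ of $(A_0,M_0)$ satisfy

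$$\Big|\sqrt{\lambda_j}-\sqrt{\lambda^0_j}\Big|\le C\sqrt\epsilon.\tag{8}$$

Here $\lambda_j^0=0$ for $j\le n$ and $\lambda_j^0\in\Sigma_0$ for $j>n$.

**LEMMA 4.1.** *There is a number $\omega$ with $c\sqrt\epsilon/t\le\omega\le C\sqrt\epsilon/t$ such that*

$$\sqrt{\lambda_i}=\omega\sin\frac{(2i-1)\pi}{4n+2}\,\Big(1+O\Big(\frac1{n\sqrt m}\Big)\Big),\qquad1\le i\le n.$$

*Proof.* Let the columns of $V$ be the projection vectors of [16]. Thus $V\zeta$ equals $\zeta_i$ on sand layer $i$, where $\zeta_0=0$, and is linear in $y$ in the shale. Put $g=(2-a)\epsilon N/t$ and $\mathcal E(\zeta)=\sum_{i=1}^n(\zeta_i-\zeta_{i-1})^2$. The number $m_S=\mathbf 1^{\mathrm T}M_S\mathbf 1$ is of order $Nt$, and

$$\|V\zeta\|_A^2=g\,\mathcal E(\zeta),\qquad\|V\zeta\|_M^2=m_S\|\zeta\|_2^2(1+O(\epsilon)).$$

The eigenvalues of the form $g\mathcal E/m_S$ are $\tilde\lambda_i=\omega^2\sin^2\frac{(2i-1)\pi}{4n+2}$, with $\omega^2=4g/m_S$. So $\lambda_i\le(1+C\epsilon)\tilde\lambda_i$.

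Conversely, for any $z$ let $\zeta_i$ be its trapezoidal mean over the row $y=2it$. Averaging over rows and adding resistances in series gives $g\mathcal E(\zeta)\le(1+\epsilon)\|z\|_A^2$. The vector $z-V\zeta$ has mean zero on one boundary row of every layer. The Poincaré inequality in each layer therefore yields

$$\|z-V\zeta\|_M\le CN\|z-V\zeta\|_A\le CN\|z\|_A.\tag{9}$$

Restricting $\zeta$ to be orthogonal to the first $i-1$ eigenvectors of $\mathcal E$, we obtain $\lambda_i^{-1/2}\le(1+C\epsilon)\tilde\lambda_i^{-1/2}+CN$. The relative error is $O(N\sqrt\epsilon)$, and $N\sqrt\epsilon\le1/(n\sqrt m)$ by (1). ∎

For $M=D$ the variables separate exactly. The eigenvalues are $a\sin^2(j\pi/2N)+(2-a)\sin^2(\theta/2)$, where $0\le j\le N$ and $\theta$ runs through the angles for which

$$\sigma_-(z_{y-1}-z_y\cos\theta)+\sigma_+(z_{y+1}-z_y\cos\theta)=0,\qquad z_0=0,$$

has a nonzero solution. Here $\sigma_\mp$ are the permeabilities above and below row $y$, with $\sigma_+=0$ at the bottom.

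For $0<\theta<\pi$ the solutions are samples of continuous functions $Z$ such that $Z''=-\theta^2Z$ in each layer, $\sigma Z'$ is continuous, $Z(0)=0$, and $Z'=0$ at the bottom. Across a layer the vector $(Z,\sigma Z'/\theta)$ is multiplied by

$$\begin{pmatrix}\cos t\theta&\sigma^{-1}\sin t\theta\\-\sigma\sin t\theta&\cos t\theta\end{pmatrix}.$$

This matrix only changes sign when $\pi/t$ is added to $\theta$. The $n$ small eigenvalues have $j=0$, so we can write $\lambda_i=(2-a)\sin^2(\theta_i/2)$. For $0\le j\le N$ and $0\le l\le t/2$ we obtain a *cluster* of $n$ eigenvalues,

$$a\sin^2\frac{j\pi}{2N}+(2-a)\sin^2\Big(\frac{l\pi}{2t}+\frac{\theta_i}2\Big),\qquad1\le i\le n.\tag{10}$$

Let $\mu_{jl}$ be the value of (10) for $\theta_i=0$. The square roots of the members of the cluster are within $C\sqrt\epsilon$ of $\sqrt{\mu_{jl}}$.

By Lemma 4.1, the $\theta_i$ with $n/4\le i\le n/2$ are at least $c\omega$ and are $c\omega/n$ apart. The corresponding eigenvalues differ by at least $c\omega^2/n\ge c\epsilon/m\ge\epsilon^2$. We call numbers *separated* if their mutual distances are at least $\epsilon^2$. Thus every cluster contains $\lfloor c_2n\rfloor$ separated eigenvalues, for some $c_2\in(0,1]$.

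For IC there is no such formula, but the part of this structure that we need persists.

**LEMMA 4.2.** *There are constants $\lambda_*\in(0,\frac14]$, $C_1$, and $c_2$ with the following property. If $N$ is sufficiently large and $0\le s\le\sqrt{\lambda_*}$, the window $|\sqrt\lambda-s|\le C_1/N$ contains at least $2n$ eigenvalues counted with multiplicity, and at least $\lfloor c_2n\rfloor$ separated eigenvalues. For $M=D$ the constants are absolute and $\lambda_*=\frac14$. For IC they depend only on $t$.*

*Proof.* For $M=D$ use the clusters with $l=0$. In the rest of the proof $M$ is IC and constants may depend on $t$. Fix a smooth nonzero function $\chi$ supported in $(\frac14,\frac34)$.

*Step 1: one layer.* On the infinite strip, the waves $e^{\mathrm i\xi x}v(y)$ reduce the pencil formed by the Laplacian and $M_\infty$ to a pencil of order $t+1$. Its lowest eigenvalue is continuous and comparable to $\xi^2$ on $[0,\pi]$. So if $\lambda_*$ is small and $s\le2\sqrt{\lambda_*}$, there is a wave with eigenvalue $s^2$ and $\xi\le Cs$.

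Put $z=\chi(x/N)e^{\mathrm i\xi x}v(y)$. Commuting the cutoff with the horizontal second difference costs $O(\xi/N+N^{-2})$. Commuting it with $M_\infty$, and replacing $M_\infty$ by $M_S$, costs $O(1/N)$. Hence

$$\|(A_S-s^2M_S)z\|_2\le C(s/N+N^{-2})\|z\|_2 .$$

It follows that $(A_S,M_S)$ has an eigenvalue $\mu$ with $|\sqrt\mu-s|\le C/N$. For $s\le\sqrt{\lambda_*}$, applying this at $s$ and at $s+3C/N$ gives two distinct such eigenvalues. By (8) they give $2n$ eigenvalues of $(A,M)$ in the window.

It remains to find $\lfloor c_2n\rfloor$ separated eigenvalues within $O(\epsilon)$ of an eigenvalue $\mu\le2\lambda_*$ of $(A_S,M_S)$. By decreasing $c_2$ we may assume that $n$ is large.

*Step 2: elimination of the shale.* If $\lambda_*$ is small and $|\lambda|\le3\lambda_*$, the shale block of $A-\lambda M$ is at least $c\epsilon I$. Let $G(\lambda)$ be its Schur complement on the sand nodes. Then $G'=-X^{\mathrm T}MX$, where $X$ is the bounded operator that extends sand values by solving the shale equations. So $-CI\le G'\le-cI$. Since $G$ is singular precisely at the eigenvalues of $(A,M)$, for small $\eta$ and $|\lambda|\le\frac52\lambda_*$ we have

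$$\|G(\lambda)z\|_2\le\eta\|z\|_2,\ z\ne0\quad\Longrightarrow\quad\min_j|\lambda_j-\lambda|\le C\eta.\tag{11}$$

The matrix $G$ is block tridiagonal. Put $G_0=G_{22}$ and $\epsilon K=G_{23}$. By Lemma 3.1, the diagonal and upper blocks for layers $2,\dots,n-1$ equal $G_0$ and $\epsilon K$ up to $O(\epsilon^2)$, and

$$G_0(\lambda)=A_S-\lambda M_S+O(\epsilon),\qquad K(\lambda)=K(0)+O(|\lambda|).$$

The matrix $K(0)$ involves $A$ only. If $u_{\rm t}$ and $u_{\rm b}$ are the top and bottom rows of a vector $u$ on a sand layer, then $u^{\mathrm T}K(0)u=-u_{\rm b}^{\mathrm T}\Gamma u_{\rm t}$. Solving the shale equations mode by mode shows that $\Gamma$ is diagonal in the horizontal cosine basis, normalized with trapezoidal weights. Its entries there are

$$(2-a)\Big/U_{t-1}\Big(1+\frac{2a}{2-a}\sin^2\frac{j\pi}{2N}\Big),$$

where $U_{t-1}$ is the Chebyshev polynomial of the second kind. Thus $cI\le\Gamma\le CI$.

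If $u$ is a real unit vector with $u^{\mathrm T}A_Su\le C(\lambda_*+\epsilon)$, its rows differ from one another by $O(\sqrt{\lambda_*+\epsilon})$. After decreasing $\lambda_*$, every such vector therefore satisfies

$$u^{\mathrm T}K(\lambda)u\le-c.\tag{12}$$

*Step 3: the splitting.* Choose $j$ such that the $j$th eigenvalue of $A_S-\mu M_S$ is zero. Let $g(\lambda,\varphi)$ be the $j$th eigenvalue of the Hermitian matrix

$$G_0(\lambda)+\epsilon\big(e^{\mathrm i\varphi}K(\lambda)+e^{-\mathrm i\varphi}K(\lambda)^{\mathrm T}\big).\tag{13}$$

The function $g(\lambda,0)$ is positive for $\lambda\le\mu-C\epsilon$ and negative for $\lambda\ge\mu+C\epsilon$. Let $\lambda'$ be its largest zero.

At $\lambda'$, consider $G_0+\kappa\epsilon(K+K^{\mathrm T})$ for $-1\le\kappa\le1$. Its $j$th eigenvalue is $O(\epsilon)$, so (12) applies to the corresponding eigenvectors $u$. This eigenvalue is piecewise analytic in $\kappa$, with derivative $2\epsilon u^{\mathrm T}Ku\le-c\epsilon$. Hence $g(\lambda',\pi)\ge c\epsilon$. Since $g$ is Lipschitz in $\lambda$,

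$$g(\lambda,0)\le0\le g(\lambda,\pi)\qquad\text{for }\lambda'\le\lambda\le\lambda'+c\epsilon.$$

For each such $\lambda$, the matrix (13) has a null vector $u$ for some $\varphi$. On sand layer $l$ put $z_l=\chi(l/n)e^{\mathrm il\varphi}u$. Then $\|G(\lambda)z\|_2\le C(\epsilon/n+\epsilon^2)\|z\|_2$. By (11), every point of an interval of length $c\epsilon$ is within $C\epsilon/n$ of an eigenvalue. This gives $\lfloor c_2n\rfloor$ eigenvalues at mutual distances at least $\epsilon/n\ge\epsilon^2$. ∎

## 5. AN UPPER BOUND FOR THE NUMBER OF ITERATIONS

Each zero of $f$ among the small eigenvalues amplifies the rest of the spectrum by a power of $1/\epsilon$. The classical estimates compensate for this on a whole interval, at a cost of order $NL$ per zero. Because the lower end of that interval contains few eigenvalues, a cost of order $\tau$ suffices.

We use the cosine polynomial $F_b(\psi)=\big(\sin(b\psi/2)/(b\sin(\psi/2))\big)^2$. It has degree $b-1$, and $0\le F_b\le1=F_b(0)$.

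**LEMMA 5.1.** *Let $1\le\alpha\le\beta$ and $H\ge1$. Suppose that $S\subset(0,2]$ has at most $\alpha s+\beta s^2$ points in $(0,s^2]$, for all $s>0$. Then there is a polynomial $r$ of degree at most $C\big(\alpha+\sqrt{\beta\min\{H,\beta\}}\big)$ with $r(0)=1$ and*

$$|r|\le e^{-H}\text{ on }S,\qquad|r|\le e^{3H}\text{ on }[0,4],\qquad|r|\le1\text{ on }[0,\min S].$$

*Proof.* For $s_0>0$ put $r_0(\lambda)=\prod(1-\lambda/\mu)$, the product being over the $\mu\in S$ with $\mu\le s_0^2$. Integration of the counting function gives $\sum\ln(s_0^2/\mu)\le2\alpha s_0+\beta s_0^2$. If $H\ge6\beta$, take $s_0=2$ and $r=r_0$.

Otherwise take $s_0=H/(\alpha+\sqrt{\beta H}+H)$. Then $\alpha s_0\le H$ and $\beta s_0^2\le H$, so

$$\deg r_0\le2H,\qquad|r_0(\lambda)|\le e^{3H}\max(1,\lambda/s_0^2)^{2H}\quad(\lambda\ge0).$$

Write $\lambda=4\sin^2(\psi/2)$ and take $b=\lceil6/s_0\rceil$. Then $F_b$ is a polynomial in $\lambda$, bounded by $s_0^2/(9\lambda)$ on $(0,4]$. Since $e^39^{-2}<e^{-1}$, the polynomial $r=r_0F_b^{\lceil2H\rceil}$ satisfies the three bounds. Its degree is at most $20H/s_0$. ∎

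Apply the lemma to $\Sigma_0$ with $H=L/40$. By (7), $\deg r\le C\tau$. Bernstein's inequality for $r(s^2)$ on $[-2,2]$ bounds its derivative on $[0,\sqrt2]$ by $Cme^{3H}$. By (8) and (1),

$$|r(\lambda_j)|\le\epsilon^{1/40}+Cm\,\epsilon^{1/2-3/40}\le\epsilon^{1/50}\qquad(j>n).$$

Also $|r|\le1$ on $[0,\lambda_n]$.

Let $p<n$, and deflate the first $p$ eigenvectors. By Lemma 4.1, $\lambda_n/\lambda_{p+1}\le Cn^2/(p+1)^2$. So there is a scaled Chebyshev polynomial $T$ of degree $d\le Cn/(p+1)$ with $T(0)=1$ and $|T|\le\frac12$ on $[\lambda_{p+1},\lambda_n]$. Its zeros are at least $\lambda_1\ge c\epsilon/m^2\ge2\epsilon^2$, so $|T|\le\epsilon^{-2d}$ on $[0,2]$. Hence $Tr^{100d+1}$ is admissible in (2), and its degree is at most $Cd\tau$.

For $p=n$ take $W=V$. The number $1/\nu_1$ is the maximum over $z$ of $\min_\zeta\|z-V\zeta\|_M^2/\|z\|_A^2$ [9, Theorem 3.4]. So (9) gives $\Sigma\subset[cN^{-2},2]$, and a Chebyshev polynomial of degree $CN$ is admissible. We have obtained the following result.

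**THEOREM 5.1.** *Under assumption (1), for diagonal scaling and for IC,*

$$k_p\le C\,\frac{n\tau}{p+1}\quad(0\le p<n),\qquad k_n\le k(V)\le CN .$$

*Remark 5.1.* The bound $k_0\le Cn\tau$ holds for every symmetric positive definite pair that is spectrally equivalent to $(A,D)$, with $C$ depending on the equivalence constants. Indeed, scale the spectrum into $(0,2]$. By (7) and (8), the eigenvalues after the first $n$ satisfy the hypothesis of Lemma 5.1 with $\alpha=CnN$ and $\beta=CnNt$. Take $H=3nL$, and multiply $r$ by the $n$ linear factors that vanish at the small eigenvalues. This covers curved layers on uniformly regular mapped meshes, and permeabilities that vary by a bounded factor.

## 6. A LOWER BOUND FOR ARBITRARY PROJECTION VECTORS

Let $W$ be any matrix of $p\le n$ projection vectors. The only property of $W$ that we use is (3). For IC the constants in this section may depend on $t$.

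The argument has two parts. To follow the small eigenvalues, a polynomial must become very large elsewhere. On the other hand, the separated eigenvalues in each window prevent this unless the degree is high.

By Taylor's formula and Bernstein's inequality, a trigonometric polynomial $h$ of degree at most $d$ with a zero of order $j$ at $\psi_0$ satisfies

$$|h(\psi)|\le\|h\|\,(ed\,|\psi-\psi_0|/j)^j.\tag{14}$$

**LEMMA 6.1.** *Let $0<\eta\le1$, and suppose that every subinterval of $[0,s_*]$ of length $\eta s_*$ contains $\sqrt\nu$ for some $\nu\in\Sigma$. If $f(0)=1$ and $|f|\le\frac34$ on $\Sigma\cap[0,s_*^2]$, then $\deg f\ge c/\eta$.*

*Proof.* We have $d=\deg f\ge1$, so we may assume that $\eta$ is small. The function $h(\psi)=f(s_*^2\sin^2\frac\psi2)\cos^{2d}\frac\psi2$ has degree $2d$ and $\|h\|\ge1$. By (14), its maximum modulus is attained in $[0,\pi-1/e]$. Within $C\eta$ of that point there is a point where $|h|\le\frac34$. Bernstein's inequality gives $\|h\|\le\frac34+Cd\eta\|h\|$, so $Cd\eta\ge\frac14$. ∎

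By Lemma 4.2 and (3), every window contains a point of $\Sigma$. Lemma 6.1 gives

$$k(W)\ge cN,\tag{15}$$

and this is trivially true for bounded $N$ as well. This settles the case $p=n$.

From now on let $p<n$. By Lemma 4.1 and (3), the set $\Sigma\cap[0,2\omega^2]$ is not empty, and every subinterval of $[0,\omega]$ of length $C\omega(p+1)/n$ contains some $\sqrt\nu$. So there is a constant $c_1\le c_2$ such that

$$f(0)=1,\ \ |f|\le\tfrac34\text{ on }\Sigma\cap[0,2\omega^2]\quad\Longrightarrow\quad\deg f\ge q:=\Big\lceil\frac{c_1n}{p+1}\Big\rceil.\tag{16}$$

In particular $k(W)\ge q$. Since $\tau\le2N^2$, this proves the theorems below for bounded $N$, and we may assume that $N$ is large.

Suppose that $f$ is admissible in (2) and has degree at most $k$, where $k\le m$. Put

$$\hat f(\lambda)=f(\lambda)(1-\lambda/\lambda_*)^k,\qquad B=\max_{[0,\lambda_*]}|\hat f|.$$

**LEMMA 6.2.** $B>\epsilon^{-q/4}$.

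*Proof.* Suppose not. By Markov's inequality, $|\hat f^{(q)}|\le(8m^2/\lambda_*)^q\epsilon^{-q/4}$ on $[0,\lambda_*]$. On $[0,2\omega^2]$, the Taylor polynomial of $\hat f$ at $0$ of degree $q-1$ then differs from $\hat f$ by at most

$$(Cm^2\epsilon^{3/4})^q\le(C\epsilon^{1/12})^q\le\tfrac14.$$

This Taylor polynomial contradicts (16). ∎

**LEMMA 6.3.** *There is a constant $c_3\in(0,1]$ with the following property. Let $J$ and $b$ be integers with $8\le b\le k\le c_3JN$, and let $\delta>0$. Suppose that for each $s\in[\sqrt{\lambda_*}/(20b),\sqrt{\lambda_*}]$ the window $|\sqrt\lambda-s|\le C_1/N$ contains points $x_1,\dots,x_J$ of $\Sigma$ with $\prod_{j\ne i}|x_i-x_j|\ge\delta$ for all $i$. Then $B\le C^{k/b}J/\delta$.*

*Proof.* Put $u=\lceil k/b\rceil$ and

$$h(\psi)=\hat f\big(\lambda_*\sin^2\tfrac\psi2\big)\,(1-F_b(\psi))^u.$$

This cosine polynomial has degree at most $4k$. It has zeros of order at least $2u$ at $0$ and at least $2k$ at $\pi$. By (14), its maximum modulus is attained at a point $\psi_*\in[1/(6b),\pi-1/6]$.

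Use the window at $s=\sqrt{\lambda_*}\sin(\psi_*/2)$. Since $N$ is large, its points $x_i$ correspond to angles $\psi_i$ with

$$|\psi_i-\psi_*|\le C/N\le1,\qquad|\psi_i-\psi_j|\ge|x_i-x_j|,\qquad|h(\psi_i)|\le1.$$

Lagrange interpolation in $\psi$ at these angles, with $|h^{(J)}|\le(4k)^J\|h\|$ in the remainder, gives

$$\|h\|\le\frac J\delta+\frac{(4Ck/N)^J}{J!}\,\|h\|\le\frac J\delta+\frac12\|h\|,$$

provided that $c_3$ is small.

For $2\pi/b\le\psi\le\pi$ we have $F_b\le\frac14$. Hence $|\hat f|\le2(4/3)^uJ/\delta$ on $[\lambda_*\sin^2(\pi/b),\lambda_*]$. By the Chebyshev growth bound, extending this interval down to $0$ costs at most the factor

$$\Big(\frac{1+\sin(\pi/b)}{1-\sin(\pi/b)}\Big)^{2k}\le C^{k/b}.\qquad∎$$

Put $J_1=\max\{1,\lfloor q/20\rfloor\}$, so that $q/40\le J_1\le q\le n$. Every window contains $J_1$ separated points of $\Sigma$. For $J_1=1$ this follows at once from (3). Otherwise $J_1(p+1)\le\lfloor c_2n\rfloor$, and we apply (3) to successive groups of $p+1$ separated eigenvalues. For $M=D$ the same argument gives $J_1$ separated points in the convex hull of each cluster (10), since $p<n$.

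Take $J=J_1$, $b=k=\lfloor c_3J_1N\rfloor$, and $\delta=\epsilon^{2(J_1-1)}\ge\epsilon^{q/10}$. If an admissible $f$ of degree at most $k$ existed, Lemma 6.3 would give $B\le Cq\epsilon^{-q/10}\le\epsilon^{-q/4}$, contrary to Lemma 6.2. Hence

$$k(W)\ge c\,qN\ge c\,\frac{nN}{p+1}.\tag{17}$$

Combining this with (15) and Theorem 5.1, and using $n\tau\le m$, we arrive at the result for deflated ICCG.

**THEOREM 6.1.** *Let $M$ be the IC preconditioner and assume (1). There are a constant $c_t>0$, depending only on $t$, and an absolute constant $C$ such that*

$$c_t\,\frac m{p+1}\le k_p\le C\,\frac m{p+1}\qquad(0\le p\le n).$$

For thick layers the square root term in $\tau$ can dominate. To obtain it we take $M=D$ and use several clusters in each window. These clusters must not coincide, which is where the aspect ratio enters.

For $(j,l)\ne(j',l')$ we have $\mu_{jl}-\mu_{j'l'}=aX+(2-a)Y$, where $X$ and $Y$ do not depend on $a$ and $\max(|X|,|Y|)\ge N^{-2}$. This difference can be smaller than $m^{-5}$ in modulus only if $X$ and $Y$ have opposite signs, and then only for $a$ in an interval of length at most $2N^2m^{-5}$. There are at most $m^2/2$ pairs. So outside a set $\mathcal A$ of measure at most $1/m$, all the $\mu_{jl}$ are at least $m^{-5}$ apart.

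Let $a\notin\mathcal A$ and $L\ge(\ln m)^2$. Then the convex hulls of different clusters are at least $m^{-6}$ apart. Write

$$\tau=N(1+R),\qquad R=\sqrt{t\min\{L,Nt\}/N}\le\min\{t,\sqrt L\},$$

and put $J_2=\lfloor c_4R\rfloor$, where $c_4\le10^{-3}$ is fixed below. If $J_2$ is bounded, (17) already gives $k(W)\ge cq\tau$. So let $J_2$ be large, and take

$$J=J_1J_2,\qquad k=\lfloor c_3JN\rfloor,\qquad b=\Big\lfloor\frac t{80J_2}\Big\rfloor.$$

Then $8\le b\le k\le m$.

Since $\lambda_*=\frac14$, the windows needed in Lemma 6.3 have $2J_2/t\le s\le\frac12$. For each $l<J_2$ we have $\sqrt{\mu_{0l}}\le s\le\sqrt{\mu_{Nl}}$, and $\sqrt{\mu_{jl}}$ increases with $j$ in steps of at most $2/N$. Taking $C_1\ge3$, as we may, each of these windows contains $J_2$ different clusters. We choose $J_1$ separated points of $\Sigma$ from the hull of each. The hypothesis of Lemma 6.3 then holds with $\delta=\epsilon^{q/10}m^{-6J}$. Moreover,

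$$\frac kb\le160\,J_1J_2^2\,\frac Nt\le160\,c_4^2\,qL,\qquad J\ln m\le c_4\,q\sqrt L\,\ln m\le c_4\,qL.$$

An admissible $f$ of degree at most $k$ would therefore have $\ln B\le(\frac1{10}+Cc_4)qL$. For small $c_4$ this contradicts Lemma 6.2. Hence $k(W)\ge c\,qNR$, which completes the proof of our last result.

**THEOREM 6.2.** *Let $M=D$ and assume (1). With absolute constants, $cN\le k_n\le CN$ and*

$$c\,\frac{nN}{p+1}\le k_p\le C\,\frac{n\tau}{p+1}\qquad(0\le p<n).$$

*There is a set $\mathcal A\subset[\frac12,\frac32]$ of measure at most $1/m$, independent of $\epsilon$ and $p$, such that for $a\notin\mathcal A$ and $\ln(1/\epsilon)\ge(\ln m)^2$ also*

$$k_p\ge c\,\frac{n\tau}{p+1}\qquad(0\le p<n).$$

*Remark 6.1.* Property (3) also holds when $M^{-1}$ is replaced by a symmetric positive definite matrix that differs from it by rank at most $p$. The lower bounds therefore apply to additive coarse grid corrections and low rank spectral updates as well.

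*Remark 6.2.* The lower bounds are not confined to special right-hand sides. Suppose that every component of the projected initial error in an $A$-orthonormal eigenbasis of the deflated iteration is at least $\eta$ times the norm of that error. By (2), a reduction by the factor $\eta/2$ then takes at least $k(W)$ iterations.

## 7. CONCLUSIONS

For the model problem of [16] with $\epsilon\le m^{-3}$ and fixed $t$, the order of the worst-case number of deflated ICCG iterations has been determined for every number $p\le n$ of projection vectors. Without deflation it is proportional to the number of unknowns, even in exact arithmetic. With $p$ vectors it can be reduced by a factor of order $p+1$ and by no more. The physically motivated vectors of [16] attain this limit for $p=n$. For diagonal scaling and thick layers, under the additional assumptions of Theorem 6.2, the contrast enters through the square root of its logarithm.

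Some questions remain open. The lower bound for IC is not uniform in $t$, and three-dimensional problems have not been treated. The upper bound for $0<p<n$ uses the fact that the layers are equal. Finally, the upper bounds for $p<n$ place zeros very accurately on the spectrum, and we do not claim them for floating point computations.

## REFERENCES

1. O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, *Numer. Math.* **48**, 499 (1986).
2. B. Beckermann and A. B. J. Kuijlaars, Superlinear convergence of conjugate gradients, *SIAM J. Numer. Anal.* **39**, 300 (2001).
3. H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, Bounds for small-error and zero-error quantum algorithms, in *Proc. 40th IEEE Symposium on Foundations of Computer Science* (1999), p. 358.
4. D. Coppersmith and T. J. Rivlin, The growth of polynomials bounded at equally spaced points, *SIAM J. Math. Anal.* **23**, 970 (1992).
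5. H. Ehlich and K. Zeller, Schwankung von Polynomen zwischen Gitterpunkten, *Math. Z.* **86**, 41 (1964).
6. J. Frank and C. Vuik, On the construction of deflation-based preconditioners, *SIAM J. Sci. Comput.* **23**, 442 (2001).
7. I. G. Graham and M. J. Hagger, Unstructured additive Schwarz–conjugate gradient method for elliptic problems with highly discontinuous coefficients, *SIAM J. Sci. Comput.* **20**, 2041 (1999).
8. A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, *Numer. Math.* **33**, 181 (1979).
9. K. Kahl and H. Rittich, The deflated conjugate gradient method: Convergence, perturbation and accuracy, arXiv:1209.1963.
10. J. Kahn, N. Linial, and A. Samorodnitsky, Inclusion-exclusion: Exact and approximate, *Combinatorica* **16**, 465 (1996).
11. G. G. Lorentz, Approximation by incomplete polynomials (problems and results), in *Padé and Rational Approximation*, edited by E. B. Saff and R. S. Varga (Academic Press, New York, 1977), p. 289.
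12. J. A. Meijerink and H. A. van der Vorst, An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix, *Math. Comput.* **31**, 148 (1977).
13. R. A. Nicolaides, Deflation of conjugate gradients with applications to boundary value problems, *SIAM J. Numer. Anal.* **24**, 355 (1987).
14. U. Rüde, Conjugate gradient methods are not efficient: Experimental study of the locality limitation, arXiv:2601.10322 (2026).
15. P. Soliman, F. Cumaru, and A. Heinlein, Sharpened PCG iteration bound for high-contrast heterogeneous scalar elliptic PDEs, arXiv:2511.12726 (2025).
16. C. Vuik, A. Segal, and J. A. Meijerink, An efficient preconditioned CG method for the solution of a class of layered problems with extreme contrasts in the coefficients, *J. Comput. Phys.* **152**, 385 (1999).
17. C. Vuik, A. Segal, J. A. Meijerink, and G. T. Wijma, The construction of projection vectors for a deflated ICCG method applied to problems with extreme contrasts in the coefficients, *J. Comput. Phys.* **172**, 426 (2001).
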